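\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dis}{\operatorname{dis}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Permutation-invariant optimizers on the hypercube]{Permutation-Invariant Optimizers on the Hypercube for Gaussian Symmetric Tensors of Large Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Banach, the norm of a symmetric multilinear form on a Euclidean space is reached when all its arguments are equal. On the hypercube, this is false.

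In this paper, we show that it becomes true, to leading order as the dimension $N$ tends to infinity, for Gaussian symmetric forms of any fixed order $p \geq p_0$, where $p_0$ is an absolute constant. The maximum over $(\{-1,1\}^N)^p$ converges to the ground state energy of the pure $p$-spin model, and all near-maximizers are close to the diagonal, up to signs. The ground state of the nonconvex vector spin glass whose covariance is the permanent of the overlap matrix is thus given by a scalar Parisi formula, with no constraint and no correction term.

For every $p \geq 3$, we prove the same identity when the arguments take at most two distinct values, and we show that the diagonal is a strict local maximizer. The unrestricted identity remains open for $3 \leq p < p_0$.

Our method uses the recent Hopf formula for vector spin glasses to carry the two-replica interpolation bound over to nonconvex interactions.
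\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Preamble}

Let $p \geq 3$ be an integer and $\Sigma_N = \{-1,1\}^N$. We equip $\R^N$ with the scalar product $\la x,y \ra = \frac1N \sum_i x_i y_i$ and the associated norm $|\cdot|$. Given independent standard Gaussian variables $(g_{i_1 \dots i_p})$, we set
\begin{align*}
    G(x_1,\dots,x_p) &= N^{-\frac{p+1}{2}} \sum_{i_1,\dots,i_p = 1}^N g_{i_1 \dots i_p} x_{1,i_1} \cdots x_{p,i_p}, \\
    W(x_1,\dots,x_p) &= \frac{1}{p!} \sum_{s} G(x_{s(1)},\dots,x_{s(p)}),
\end{align*}
where $s$ ranges over the permutations of $\{1,\dots,p\}$. We write $x_1 \cdots x_p$ for the symmetrization of $x_1 \otimes \dots \otimes x_p$, and we view $W$ as a linear form on symmetric tensors. Its covariance is $\E[W(T)W(T')] = \frac1N \la T,T' \ra$, that is,
\begin{equation} \label{e.covariance}
    \E \left[ W(x_1 \cdots x_p) W(x'_1 \cdots x'_p) \right] = \frac{1}{N \, p!} \operatorname{per} \big( \la x_k,x'_l \ra \big)_{1 \leq k,l \leq p},
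\end{equation}
where $\operatorname{per}$ denotes the permanent.

The restriction $H(x) = W(x^p)$ of $W$ to the diagonal is the energy per spin of the pure $p$-spin model. Its maximum is given by the Parisi formula at zero temperature. Let $\xi(t) = t^p$, and let $\gamma$ be a step function equal to $\gamma_i$ on $[t_{i-1},t_i)$, where $0 = t_0 < \dots < t_I = 1$ and $0 < \gamma_1 \leq \dots \leq \gamma_I$. Let $\zeta_i$ be independent centered Gaussian variables of variance $\xi'(t_i) - \xi'(t_{i-1})$. We define
\begin{equation} \label{e.scalar}
    f_I(h) = |h|, \qquad f_{i-1}(h) = \gamma_i^{-1} \log \E e^{\gamma_i f_i(h + \zeta_i)},
\end{equation}
and $\mathcal P(\gamma) = f_0(0) - \frac12 \int_0^1 t \xi''(t) \gamma(t) \d t$.

\begin{theorem}[\cite{AC}] \label{t.parisi}
    As $N \to +\infty$, $\E \max_{\Sigma_N} H$ converges to $S_p = \inf_\gamma \mathcal P(\gamma)$.
\end{theorem}

In \cite{AC}, the infimum is over nonnegative nondecreasing integrable functions. By continuity of $\mathcal P$ in $L^1$, it can be restricted to the step functions above.

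We ask whether anything is gained by allowing the $p$ arguments of $W$ to differ. On the Euclidean sphere the answer is no, for every symmetric form \cite{Banach}. On the cube there is no deterministic statement of this kind. For example, the polynomial $h_1(h_2^2 - h_3^2)$ is bounded by $1$ on $[-1,1]^3$, but its symmetric trilinear form equals $4/3$ at the triple $(1,1,1)$, $(1,1,1)$, $(1,1,-1)$.

\subsection{Main results}

For $x = (x_1,\dots,x_p) \in \Sigma_N^p$, let $\dis(x)$ be the fraction of sites $i$ at which $x_{1,i},\dots,x_{p,i}$ are not all equal. Let $\dis_\pm(x)$ be the minimum of $\dis(\pm x_1,\dots,\pm x_p)$ over the choices of signs. ``With high probability'' means with probability tending to $1$ as $N \to +\infty$, all other parameters being fixed.

\begin{theorem} \label{t.main}
    There exists $p_0$ such that for every $p \geq p_0$, in probability,
    \begin{equation} \label{e.main}
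        \lim_{N \to +\infty} \max_{x_1,\dots,x_p \in \Sigma_N} |W(x_1 \cdots x_p)| = S_p.
    \end{equation}
    In addition, for every $\delta > 0$ there exists $\eta > 0$ such that, with high probability, every $x \in \Sigma_N^p$ with $\dis_\pm(x) \geq \delta$ satisfies $|W(x_1 \cdots x_p)| \leq S_p - \eta$.
\end{theorem}

We expect \eqref{e.main} to hold for every $p \geq 3$, but we do not prove this, and we do not compute $p_0$. The next two results require no largeness assumption.

\begin{theorem} \label{t.two}
    For every $p \geq 3$ and $0 \leq j \leq p$, in probability,
    \begin{equation*}
        \lim_{N \to +\infty} \max_{y,z \in \Sigma_N} |W(y^{p-j} z^j)| = S_p.
    \end{equation*}
\end{theorem}

The case $j = 1$ is an asymptotically sharp Bernstein inequality on the cube,
\begin{equation*}
    \max_{x \in \Sigma_N} \sum_{i=1}^N |\partial_i H(x)| = p \max_{x \in \Sigma_N} H(x) + o(1).
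\end{equation*}
Since $\sum_i x_i \partial_i H(x) = pH(x)$, the total size of the unstable local fields of \emph{every} configuration is therefore controlled by its distance to the ground state energy: $\sum_i (x_i \partial_i H(x))_- \leq \frac p2 (S_p - H(x)) + o(1)$.

\begin{theorem} \label{t.local}
    There exists an absolute constant $c_0 > 0$ such that the following holds for every $p \geq 3$ and $0 < \eps \leq c_0 p^{-100}$. With high probability, every $x \in \Sigma_N^p$ with $\eps/2 \leq \dis(x) \leq \eps$ satisfies
    \begin{equation*}
        |W(x_1 \cdots x_p)| \leq S_p - \eps^{7/4}.
    \end{equation*}
\end{theorem}

The exponents $100$ and $7/4$ have not been optimized.

\subsection{Motivations}

By \eqref{e.covariance}, $NW$ is a vector spin glass with spins in $\{-1,1\}^p$ and covariance function $\operatorname{per}(R)/p!$. This function is permutation-invariant, and it is nonconvex, already on positive diagonal matrices.

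Issa \cite{Issa} showed that convex permutation-invariant models, with a self-overlap correction, admit permutation-invariant optimizers. For nonconvex models depending only on the diagonal of the overlap, he bounded the free energy by a scalar Parisi formula, and proved equality under a differentiability hypothesis. Bates and Sohn \cite{BS} extended the bound to balanced multi-species models. Chen, Issa and Mourrat \cite{CIM} proved that it is sharp for centered Ising spins. These results concern models such as the nonsymmetric form $G$, for which all the configurations in $\Sigma_N^p$ play the same role. This is not so for $W$, whose variance depends on the overlaps between its arguments.

For general nonconvex vector spin glasses, the free energy converges \cite{Ho}, and its limit was identified by Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. The limit is an optimum, over the law $\nu$ of a single spin, of a min--max problem over matrix-valued paths. This formula does not indicate which $\nu$ is optimal. Theorem~\ref{t.main} solves this optimization for the permanent at zero temperature, when $p \geq p_0$. The analogous model with $p = 2$ is the symmetric Little model, which was compared numerically with the Sherrington--Kirkpatrick model in \cite{BPR}.

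\begin{remark} \label{r.breaking}
    Permutation invariance alone does not imply such a reduction. In the notation of \cite{Issa}, take $\xi(R) = R_{11}R_{22}$ and $P_1$ uniform on $\{0,1\}^2$. Keeping only the configurations with $\sigma_1 = 0$ gives $\overline F_N(t) \leq \log 2$. The upper bound of \cite[Theorem~1.4]{Issa} is the limit free energy for the covariance function $\frac12(R_{11}^2 + R_{22}^2)$. The inequality $\E \log \sum e^X \leq 2 \log \sum \E e^{X/2}$ shows that this limit is at least $2 \log 2 - 4 \max_\rho (\mathsf h(\rho) - t\rho^2/8)$, where $\mathsf h$ is the binary entropy. This tends to $2 \log 2$ as $t \to +\infty$, so the bound is not sharp for large $t$ in this example.
\end{remark}

The main difficulty in Theorem~\ref{t.main} lies near the diagonal. Tuples with $\dis(x) = \eps$ carry an additional entropy of order $\eps \log (1/\eps)$, while their variance drops only by $O(\eps)$. First moment bounds therefore fail for small $\eps$, however large $p$ is.

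Our starting point is Talagrand's bound for two coupled replicas \cite{T06}, in which the two replicas share their random fields up to some depth; see \cite{PT} for replicas with different weights. That bound requires convexity. We observe that the Hopf formula of \cite{BCHIM} makes it available for nonconvex interactions, provided that the overlap of the two configurations is the one produced by the trial fields. The comparison with $S_p$ then reduces to an inequality on sampling without replacement.

\subsection{Organization of the paper}

Section~\ref{s.gaussian} collects Gaussian estimates. In Section~\ref{s.two} we prove an upper bound for forms of two configurations, and we deduce Theorem~\ref{t.two}. In Section~\ref{s.local} we write $W$, near the diagonal, as an average of such forms plus a small error. We show that these forms cannot all be nearly maximal, which yields Theorem~\ref{t.local}. Section~\ref{s.global} treats the remaining tuples for large $p$ and completes the proof of Theorem~\ref{t.main}.

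\section{Gaussian estimates} \label{s.gaussian}

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. We use the Sudakov--Fernique inequality and the following two standard facts, for centered Gaussian variables of variance at most $v/N$. Their maximum exceeds its mean by $t$ with probability at most $e^{-Nt^2/(2v)}$, and likewise for lower deviations. If there are at most $e^{Nh}$ of them, this mean is at most $\sqrt{2vh}$. In particular $S_p \leq \sqrt{2 \log 2}$. Since $-W$ has the law of $W$, upper bounds on $W$ that hold with high probability also hold for $|W|$.

We denote by $\mathsf g, \mathsf g_1, \mathsf g_2,\dots$ independent standard Gaussian vectors in $\R^N$, independent of $W$. For $T \subseteq \R^N$, we let $\omega(T) = \E \sup_{x \in T} \la \mathsf g,x \ra$.

\begin{lemma} \label{l.chevet}
    Let $W_j$ be the analogue of $W$ of order $j \geq 1$, and let $T_k \subseteq \{ |x| = r_k \}$ for $1 \leq k \leq j$. We have
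    \begin{equation*}
        \E \sup_{x_k \in T_k} W_j(x_1 \cdots x_j) \leq \sum_{k=1}^j \omega(T_k) \prod_{l \neq k} r_l.
    \end{equation*}
    In particular, with high probability,
    \begin{equation} \label{e.spectral}
        \forall x_1,\dots,x_p \in \R^N, \qquad |W(x_1 \cdots x_p)| \leq 2p \, |x_1| \cdots |x_p|.
    \end{equation}
\end{lemma}

\begin{proof}
    Symmetrization decreases norms, and $1 - \prod_k R_k \leq \sum_k (1-R_k)$ for $R_k \in [-1,1]$. Hence
    \begin{equation*}
        |x_1 \cdots x_j - x_1' \cdots x_j'|^2 \leq \sum_k |x_k - x_k'|^2 \prod_{l \neq k} r_l^2,
    \end{equation*}
    and we apply the Sudakov--Fernique inequality. The unit sphere has $\omega \leq 1$, so \eqref{e.spectral} follows by concentration.
\end{proof}

\begin{lemma} \label{l.field}
    If $p \lambda^2 \leq 1$, then
    \begin{equation*}
        \limsup_{N \to +\infty} \E \sup_{x \in [-1,1]^N} \big( H(x) + \lambda \la \mathsf g,x \ra \big) \leq S_p + Cp\lambda^2.
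    \end{equation*}
\end{lemma}

\begin{proof}
    The terms of $G$ with a repeated index have total variance at most $p^2/N^2$ on $\Sigma_N^p$. Their contribution is thus $o(1)$ uniformly on $\Sigma_N^p$, and by multilinearity on $([-1,1]^N)^p$. The rest of $H$ is affine in each coordinate, so we may restrict the supremum to $\Sigma_N$.

    Let $n = \lceil 2\lambda^2 N \rceil$ and $\delta = n/N$. Let $\widetilde H$ be the analogue of $H$ in dimension $N+n$. The process $(1+\delta)^{(p+2)/2}\widetilde H(x,1,\dots,1)$ has covariance $\frac1N (1+\delta)(R+\delta)^p$, where $R = \la x,x' \ra$. One of $p$ and $p-1$ is odd, so $(1-R^p) + (1-R^{p-1}) \geq (1-R)/2$ on $[-1,1]$. The binomial formula then gives
    \begin{equation*}
        (1+\delta) \big[ (1+\delta)^p - (R+\delta)^p \big] \geq 1 - R^p + \lambda^2 (1-R).
    \end{equation*}
    By the Sudakov--Fernique inequality, the upper limit in the statement is at most $(1+2\lambda^2)^{(p+2)/2} S_p$.
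\end{proof}

\section{Forms of two configurations} \label{s.two}

Let $F(y,z)$ be a fixed real linear combination of the tensors $y^{p-j}z^j$. We define a polynomial $\varphi$ on $\R^{2 \times 2}$ by
\begin{equation*}
    \la F(y,z),F(y',z') \ra = \varphi \begin{pmatrix} \la y,y' \ra & \la y,z' \ra \\ \la z,y' \ra & \la z,z' \ra \end{pmatrix}.
\end{equation*}
Let $w,y_0,z_0$ be orthogonal vectors with squared norms $Q,a,b$. The tensors $w^{p-n}y_0^{n-l}z_0^l$ are orthogonal, with squared norms $Q^{p-n}a^{n-l}b^l / \big(\binom pn \binom nl\big)$. Hence there are coefficients $c_{n,l} \geq 0$ such that
\begin{equation} \label{e.coefficients}
    \varphi \begin{pmatrix} Q+a & Q \\ Q & Q+b \end{pmatrix} = |F(w+y_0,w+z_0)|^2 = \sum_{0 \leq l \leq n \leq p} c_{n,l} \, Q^{p-n} a^{n-l} b^l.
\end{equation}
The goal of this section is the following bound.

\begin{proposition} \label{p.pair}
    Assume that $c_{0,0} = 1$, and that there exist $\alpha \geq \alpha' > 0$ with $\alpha + \alpha' = 1$ such that
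    \begin{equation} \label{e.criterion}
        \forall n \in \{1,\dots,p\}, \qquad \frac{c_{n,0}}{\alpha} + \sum_{l=1}^n \frac{c_{n,l}}{\alpha'} \leq \binom pn.
    \end{equation}
    Then
    \begin{equation*}
        \limsup_{N \to +\infty} \E \max \big\{ W(F(y,z)) \, \big| \, y,z \in \Sigma_N, \ \la y,z \ra \geq 0 \big\} \leq S_p.
    \end{equation*}
\end{proposition}

Given attainable overlaps $Q_N \to Q$, we let
\begin{equation*}
    V(Q) = \limsup_{N \to +\infty} \E \max \big\{ W(F(y,z)) \, \big| \, y,z \in \Sigma_N, \ \la y,z \ra = Q_N \big\}.
\end{equation*}
A pair with overlap $Q_N$ is at distance $\sqrt{2|Q_N-Q_N'|}$ from a pair with overlap $Q_N'$. By Lemma~\ref{l.chevet}, the Lipschitz constant of $W(F(\cdot))$ on $\Sigma_N^2$ has bounded expectation. So $V(Q)$ does not depend on the sequence $(Q_N)$, and $V$ is continuous. Using a finite net of overlaps and concentration, we see that it suffices to show that $V(Q) \leq S_p$ for every $Q \in [0,1)$.

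\subsection{The Hopf formula}

Let $\mathcal Q$ be the set of bounded c\`adl\`ag nondecreasing paths from $[0,1)$ to the positive semi-definite $2 \times 2$ matrices. For a nonzero finite measure $\mu$ on $\{-1,1\}^2$ and $\mathsf q \in \mathcal Q$, the cascade transform of $\mu$ is
\begin{equation*}
    \psi_\mu(\mathsf q) = -\E \log \iint \exp \big( \sqrt2 \, w^{\mathsf q}(\mathsf a) \cdot \sigma - \mathsf q(1) \cdot \sigma \sigma^* \big) \, \d \mu(\sigma) \, \d \mathfrak R(\mathsf a).
\end{equation*}
Here $\mathfrak R$ is the Poisson--Dirichlet cascade with uniform overlap, and $w^{\mathsf q}$ is the centered Gaussian field with covariance $\mathsf q(\mathsf a \wedge \mathsf a')$; see \cite[Section~4]{CM}. The dot denotes the Euclidean or Frobenius product. For a probability measure $\nu$ on $\{-1,1\}^2$, we set
\begin{equation} \label{e.psi nu}
    \psi^\nu(\mathsf q) = \sup_{\phi : \{-1,1\}^2 \to \R} \Big\{ \psi_{e^\phi \nu}(\mathsf q) + \int \phi \, \d \nu \Big\}.
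\end{equation}
The next statement is \cite[Theorems~1.1 and~2.4]{BCHIM} with $t = 1/2$, after a rescaling of the spins. It involves no convexity assumption on $\varphi$.

\begin{theorem}[\cite{BCHIM}] \label{t.hopf}
    The function $\psi^\nu$ is convex on $\mathcal Q$. Let $\nu_N \to \nu$ be empirical measures of $N$ points of $\{-1,1\}^2$, and let $\Omega_N \subseteq \Sigma_N^2$ be the set of pairs $(y,z)$ such that $\frac1N \sum_i \delta_{(y_i,z_i)} = \nu_N$. For every $\beta > 0$,
    \begin{multline*}
        \frac{\beta^2}{2} \varphi \Big( \int \sigma \sigma^* \d \nu \Big) - \lim_{N \to +\infty} \frac1N \E \log \Big( \frac{1}{|\Omega_N|} \sum_{\Omega_N} e^{\beta N W(F(y,z))} \Big) \\
        = \sup_{\mathsf r \in \mathcal Q} \inf_{\mathsf q \in \mathcal Q} \Big\{ \psi^\nu(\mathsf q) - \int_0^1 \mathsf q \cdot \mathsf r + \frac{\beta^2}{2} \int_0^1 \varphi(\mathsf r) \Big\}.
    \end{multline*}
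\end{theorem}

Every one-site model gives an upper bound through this formula. Let $0 = m_0 < m_1 \leq \dots \leq m_K < m_{K+1} = \beta$. Let $Z_1,\dots,Z_K$ be independent centered Gaussian vectors in $\R^2$, and let $h_k = Z_1 + \dots + Z_k$. We call $(m_k,Z_k)$ the $k$-th \emph{step}, and $m_k$ its \emph{level}. We define
\begin{equation*}
    \Phi_K(h) = \frac1\beta \log \sum_{\sigma \in \{-1,1\}^2} e^{\beta h \cdot \sigma}, \qquad \Phi_{k-1}(h) = \frac{1}{m_k} \log \E e^{m_k \Phi_k(h+Z_k)}.
\end{equation*}
We tilt the law of $(Z_k)$ by the density $\prod_k e^{m_k(\Phi_k(h_k) - \Phi_{k-1}(h_{k-1}))}$, and then sample $\sigma$ with probability proportional to $e^{\beta h_K \cdot \sigma}$. We write $\E_\beta$ for the resulting expectation. For $0 \leq k \leq K$, let
\begin{equation*}
    M_k = \E_\beta[\sigma \mid Z_1,\dots,Z_k], \qquad R_k = \E_\beta M_k M_k^*,
\end{equation*}
and let $q_k$ be the covariance matrix of $h_k$ before tilting. Finally, let $R_{K+1} = \E_\beta \sigma \sigma^*$ and $q_{K+1} = q_K$.

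\begin{lemma} \label{l.tangent}
    Let $Q_\beta = \E_\beta \sigma_1 \sigma_2$ and $\Theta_k = \varphi(R_k) - q_k \cdot R_k$. We have
    \begin{equation} \label{e.tangent}
        V(Q_\beta) \leq \Phi_0(0) + \frac12 \sum_{k=1}^{K+1} m_k (\Theta_k - \Theta_{k-1}).
    \end{equation}
\end{lemma}

\begin{proof}
    Let $\nu$ be the law of $\sigma$ under $\E_\beta$. It has full support and is invariant under $\sigma \mapsto -\sigma$.

    \noindent \emph{Step 1.} We reduce the problem to pairs whose empirical measure converges to $\nu$.

    Let $Q_N \to Q_\beta$. The set $\mathcal O_N$ of pairs with overlap $Q_N$ splits into at most $(N+1)^2$ classes according to the empirical measure. Let $\Omega_N$ be the largest class; its empirical measure converges to $\nu$. The signed permutations of the sites act transitively on $\mathcal O_N$ and preserve the law of $W$. A random image of $\Omega_N$ contains a given point with probability at least $(N+1)^{-2}$, so $\mathcal O_N$ can be covered by $2N(N+1)^2$ such images. By concentration, the expected maxima of $W(F(\cdot))$ over $\mathcal O_N$ and over $\Omega_N$ differ by $o(1)$.

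    \noindent \emph{Step 2.} We find a supporting hyperplane of $\psi^\nu$.

    Let $\mathsf q_*$ and $\mathsf r_*$ be the paths equal to $\frac{\beta^2}{2} q_k$ and $R_k$ on $[m_k/\beta, m_{k+1}/\beta)$, for $0 \leq k \leq K$. Both belong to $\mathcal Q$, because $(M_k)$ is a martingale. Let $\phi_*(\sigma) = -\log \nu(\sigma) + \mathsf q_*(1) \cdot \sigma \sigma^*$ and $\mu = e^{\phi_*} \nu$. The usual computations on cascades (see \cite[Chapter~2]{Pan} and \cite[Section~5]{CM}) give three facts: $\psi_\mu(\mathsf q_*) = -\beta \Phi_0(0)$, the averaged Gibbs law of $\sigma$ is $\nu$, and the derivative of $\psi_\mu$ at $\mathsf q_*$ is $\mathsf r_*$.

    The function of $\phi$ in \eqref{e.psi nu} is concave, and the second fact says that $\phi_*$ is a critical point when $\mathsf q = \mathsf q_*$. Writing $\mathsf H(\nu)$ for the Shannon entropy, we get
    \begin{equation} \label{e.value}
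        \psi^\nu(\mathsf q_*) = -\beta \Phi_0(0) + \mathsf H(\nu) + \frac{\beta^2}{2} q_K \cdot R_{K+1}.
    \end{equation}
    The convex function $\psi^\nu$ lies above $\psi_\mu + \int \phi_* \d \nu$ and touches it at $\mathsf q_*$. Comparing the derivatives along the segment from $\mathsf q_*$ to $\mathsf q$, we obtain
    \begin{equation*}
        \forall \mathsf q \in \mathcal Q, \qquad \psi^\nu(\mathsf q) \geq \psi^\nu(\mathsf q_*) + \int_0^1 (\mathsf q - \mathsf q_*) \cdot \mathsf r_*.
    \end{equation*}

    \noindent \emph{Step 3.} Conclusion.

    We choose $\mathsf r = \mathsf r_*$ in Theorem~\ref{t.hopf}. By Step 2, the infimum is then reached at $\mathsf q_*$. Using \eqref{e.value} and $\frac1N \log |\Omega_N| \to \mathsf H(\nu)$, we find
    \begin{equation*}
        \lim_{N \to +\infty} \frac{1}{\beta N} \E \log \sum_{\Omega_N} e^{\beta N W(F)} \leq \Phi_0(0) + \frac12 \sum_{k=0}^K (m_{k+1} - m_k)(\Theta_{K+1} - \Theta_k).
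    \end{equation*}
    The left-hand side is at least $V(Q_\beta)$ by Step 1. A summation by parts gives \eqref{e.tangent}.
\end{proof}

\subsection{The two-replica bound without convexity}

\begin{proof}[Proof of Proposition~\ref{p.pair}]
    We fix $Q \in [0,1)$ and a step function $\gamma$, and we show that $V(Q) \leq \mathcal P(\gamma)$.

    Consider the recursion \eqref{e.scalar}, and let $X_i = \zeta_1 + \dots + \zeta_i$. We tilt the law of $(\zeta_i)$ by $\prod_i e^{\gamma_i (f_i(X_i) - f_{i-1}(X_{i-1}))}$. Under the tilted law, $(f_i'(X_i))_i$ is a martingale. Its second moments $r_i$ satisfy $0 = r_0 \leq \dots \leq r_I = 1$. Adding a point $t$ to the subdivision does not change $\mathcal P(\gamma)$, and the second moment attached to $t$ is a continuous function of $t \in [0,1]$. We may thus assume that $r_{i_*} = Q$ for some $i_* < I$. For any sequence, we write $\Delta_i e = e_i - e_{i-1}$.

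    \noindent \emph{Step 1.} We define the trial fields and let $\beta \to +\infty$.

    Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$. We use the following steps, listed by nondecreasing level, with ties broken by the index $i$:
    \begin{itemize}
        \item for $i \leq i_*$, a \emph{common} step $\big(\gamma_i, (\alpha \zeta_i, \alpha' \zeta_i)\big)$;
        \item for $i > i_*$, two \emph{separate} steps $\big(\gamma_i/\alpha, (\alpha \zeta_i,0)\big)$ and $\big(\gamma_i/\alpha', (0,\alpha' \zeta'_i)\big)$.
    \end{itemize}
    All the common steps come first.

    As $\beta \to +\infty$, $\Phi_K(h)$ converges uniformly to $|h^{(1)}| + |h^{(2)}|$. So each $\Phi_k$, and the logarithm of the tilting density, converge uniformly as well. In the limit, the recursion factorizes over the separate steps. After the last common step, it equals $\alpha f_{i_*}(h^{(1)}/\alpha) + \alpha' f_{i_*}(h^{(2)}/\alpha')$. Since $\alpha + \alpha' = 1$, the common steps then reproduce \eqref{e.scalar}, and $\Phi_0(0) \to f_0(0)$.

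    Under the limit law, $h^{(1)}/\alpha$ and $h^{(2)}/\alpha'$ are two copies of the tilted chain $(X_i)$. They coincide until $i_*$ and are conditionally independent afterwards. Hence $Q_\beta \to Q$. If the two coordinates have reached the indices $i$ and $i'$ after $k \leq K$ steps, then, with $i_0 = \min(i,i_*)$,
    \begin{equation} \label{e.limits}
        R_k \to \overline R_k = \begin{pmatrix} r_i & r_{i_0} \\ r_{i_0} & r_{i'} \end{pmatrix}, \qquad q_k = \begin{pmatrix} \alpha^2 \xi'(t_i) & \alpha \alpha' \xi'(t_{i_0}) \\ \alpha \alpha' \xi'(t_{i_0}) & \alpha'^2 \xi'(t_{i'}) \end{pmatrix}.
    \end{equation}

    \noindent \emph{Step 2.} We show that the term $k = K+1$ of \eqref{e.tangent} has a nonpositive limit.

    The matrix $R_{K+1} - R_K$ is diagonal, with entries $\E_\beta \cosh^{-2}(\beta h_K^{(1)})$ and $\E_\beta \cosh^{-2}(\beta h_K^{(2)})$. The tilted law of $X_I$ has a bounded continuous density. If $\chi$ denotes twice its value at $0$, then $\beta(R_{K+1} - R_K) \to \operatorname{diag}(\chi/\alpha, \chi/\alpha')$. Let $\rho = 1-Q$. By \eqref{e.coefficients} and \eqref{e.limits}, $\beta(\Theta_{K+1} - \Theta_K)$ converges to
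    \begin{equation*}
        \chi \bigg( \sum_{n \geq 1} \sum_{l = 0}^n c_{n,l} \Big( \frac{n-l}{\alpha} + \frac{l}{\alpha'} \Big) Q^{p-n} \rho^{n-1} - p \bigg).
    \end{equation*}
    Since $\alpha \geq \alpha'$, \eqref{e.criterion} bounds the double sum by $\sum_n n \binom pn Q^{p-n} \rho^{n-1} = p$.

    \noindent \emph{Step 3.} We show that
    \begin{equation} \label{e.key}
        \sum_{k=1}^K m_k \big( \varphi(\overline R_k) - \varphi(\overline R_{k-1}) \big) \leq \sum_{i=1}^I \gamma_i \, \Delta_i \xi(r).
    \end{equation}

    Since $c_{0,0} = 1$, the common steps contribute exactly $\sum_{i \leq i_*} \gamma_i \Delta_i \xi(r)$. For $m \geq 0$, let $\Lambda(m)$ be the largest value of $r_i - Q$ over the indices $i > i_*$ with $\gamma_i \leq m$, and $\Lambda(m) = 0$ if there is none. Once the separate steps of level at most $m$ have been performed, $\overline R_k$ is the matrix in \eqref{e.coefficients}, with $a = \Lambda(\alpha m)$ and $b = \Lambda(\alpha' m)$. The separate steps therefore contribute
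    \begin{equation} \label{e.separate}
        \sum_{n \geq 1} \sum_{l=0}^n c_{n,l} Q^{p-n} \int_0^{+\infty} \big( \rho^n - \Lambda(\alpha m)^{n-l} \Lambda(\alpha' m)^l \big) \d m.
    \end{equation}
    Let
    \begin{equation*}
        J_n = \int_0^{+\infty} (\rho^n - \Lambda(m)^n) \d m = \sum_{i > i_*} \gamma_i \, \Delta_i (r-Q)^n.
    \end{equation*}
    The integral in \eqref{e.separate} equals $J_n/\alpha$ if $l = 0$. It is at most $J_n/\alpha'$ otherwise, because $\Lambda(\alpha m) \geq \Lambda(\alpha' m)$. By \eqref{e.criterion}, the quantity \eqref{e.separate} is at most
    \begin{equation*}
        \sum_{n \geq 1} \binom pn Q^{p-n} J_n = \sum_{i > i_*} \gamma_i \, \Delta_i \xi(r).
    \end{equation*}
    This proves \eqref{e.key}.

    \noindent \emph{Step 4.} Conclusion.

    From \eqref{e.limits} and $\alpha + \alpha' = 1$, we have
    \begin{equation*}
        \sum_{k=1}^K m_k \big( q_k \cdot \overline R_k - q_{k-1} \cdot \overline R_{k-1} \big) = \sum_{i=1}^I \gamma_i \, \Delta_i \big( r\xi'(t) \big).
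    \end{equation*}
    Lemma~\ref{l.tangent}, the continuity of $V$ and the previous steps give
    \begin{equation*}
        V(Q) \leq f_0(0) + \frac12 \sum_{i=1}^I \gamma_i \, \Delta_i \big( \xi(r) - r \xi'(t) \big) = \mathcal P(\gamma) + \frac12 \sum_{i=1}^I \gamma_i \, \Delta_i e,
    \end{equation*}
    where $e_i = \xi(r_i) - \xi(t_i) - \xi'(t_i)(r_i - t_i)$. We have $e_i \geq 0$ by convexity of $\xi$ on $[0,1]$, and $e_0 = e_I = 0$. The last sum thus equals $-\sum_{i=1}^{I-1} (\gamma_{i+1} - \gamma_i) e_i$, which is nonpositive.
\end{proof}

\subsection{Two applications}

\begin{proof}[Proof of Theorem~\ref{t.two}]
    The lower bound follows by taking $y = z$. For the upper bound, we may assume that $1 \leq j \leq p/2$. Up to changing the signs of $z$ and $W$, we may also assume that $\la y,z \ra \geq 0$. We check \eqref{e.criterion} for $F(y,z) = y^{p-j}z^j$ and $\alpha' = j/p$.

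    Consider an urn with $p-j$ white balls and $j$ black balls. Let $\pi_{n,l}$ be the probability that $n$ draws without replacement produce a prescribed sequence of colors with $l$ black balls. Then
    \begin{equation*}
        \binom{p-j}{n-l} \binom jl = \binom pn \binom nl \pi_{n,l}, \qquad \sum_{l=0}^n \binom nl \pi_{n,l} = 1.
    \end{equation*}
    Expanding $(w+y_0)^{p-j}(w+z_0)^j$ in \eqref{e.coefficients}, we get $c_{n,l} = \binom pn \binom nl \pi_{n,l}^2$. For $n \geq 1$, we have $\pi_{n,0} \leq \alpha$. If $l \geq 1$, some specified draw must be black, so $\pi_{n,l} \leq \alpha'$. The left-hand side of \eqref{e.criterion} is thus at most $\binom pn \sum_l \binom nl \pi_{n,l} = \binom pn$.
\end{proof}

In the next section we will need another form. Let
\begin{equation*}
    \Psi(y,z) = \Big( \frac{y+z}{2} \Big)^p - \binom p2 \Big( \frac{y+z}{2} \Big)^{p-2} \Big( \frac{y-z}{2} \Big)^2.
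\end{equation*}
The second term has the opposite sign to the one appearing in the expansion of $\frac12(y^p + z^p)$.

\begin{proposition} \label{p.psi}
    For every $\eta > 0$, with high probability, $W(\Psi(y,z)) \leq S_p + \eta$ for all $y,z \in \Sigma_N$ with $\la y,z \ra \geq 0$.
\end{proposition}

\begin{proof}
    We take $\alpha = \alpha' = 1/2$, so that \eqref{e.criterion} only involves the sums $\sum_l c_{n,l}$. These can be read off \eqref{e.coefficients} with $a = b$. In this case, $w + \frac{y_0+z_0}{2}$ and $\frac{y_0-z_0}{2}$ are orthogonal, and
    \begin{equation*}
        |\Psi(w+y_0,w+z_0)|^2 = \Big( Q + \frac a2 \Big)^p + \binom p2 \Big( Q + \frac a2 \Big)^{p-2} \Big( \frac a2 \Big)^2.
    \end{equation*}
    Hence $\sum_l c_{n,l} = 2^{-n} \binom pn \big( 1 + \binom n2 \big)$. Since $1 + \binom n2 \leq 2^{n-1}$ for $n \geq 1$, Proposition~\ref{p.pair} applies.
\end{proof}

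\section{Tuples close to the diagonal} \label{s.local}

In this section, we fix $0 < \eps \leq c_0 p^{-100}$, with $c_0$ small, and we set $L = \sqrt{\log(1/\eps)}$. Let $\mathcal U$ be the set of $u \in \{-1,0,1\}^N$ whose zero set $A = A(u)$ has at most $\eps N$ elements. We identify $[-1,1]^A$ with the set of vectors of $[-1,1]^N$ supported in $A$. These vectors have norm at most $\sqrt \eps$.

\subsection{Estimates on the derivatives}

For $u \in \mathcal U$, we define
\begin{equation*}
    T_j(u) = \sup \big\{ |W(u^{p-j} d_1 \cdots d_j)| \, \big| \, d_1,\dots,d_j \in [-1,1]^A \big\}.
\end{equation*}
By \eqref{e.spectral}, $T_j(u) \leq 2p\eps^{j/2}$. We gain almost a factor $\sqrt\eps$ when $H(u)$ is close to $S_p$.

\begin{lemma} \label{l.derivatives}
    With high probability, for every $u \in \mathcal U$ and $j \in \{1,2,3\}$,
    \begin{equation*}
        T_j(u) \leq \frac{\eps^{(j-1)/2}}{4p} \big( S_p - H(u) + Cp^5 \eps L \big).
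    \end{equation*}
\end{lemma}

\begin{proof}
    Let $t = 4p\eps^{(1-j)/2} \geq 1$. We consider the process $W(u^p + tY)$, where $Y = u^{p-j} d_1 \cdots d_j$, indexed by $u \in \mathcal U$ and $d_1,\dots,d_j \in \{-1,1\}^{A(u)}$. Its maximum is $\max_u (H(u) + tT_j(u))$.

    Consider a second index, marked with primes. Since $\la u,d_k \ra = \la u',d_k' \ra = 0$, we have
    \begin{equation*}
        \la u^p - u'^p, Y - Y' \ra = -\la u,u' \ra^{p-j} \Big( \prod_{k=1}^j \la u',d_k \ra + \prod_{k=1}^j \la u,d'_k \ra \Big).
    \end{equation*}
    Each factor in the two products is at most $\eps$ in absolute value. Moreover, $d_1 - d_1'$ has integer entries, so $|\la u',d_1 \ra| = |\la u',d_1 - d_1' \ra| \leq |d_1 - d_1'|^2$, and likewise for $\la u,d_1' \ra$. The previous display is thus at most $2\eps^{j-1} |d_1 - d_1'|^2$. Changing one factor at a time, we also have
    \begin{equation*}
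        |Y - Y'| \leq p \eps^{j/2} |u-u'| + \eps^{(j-1)/2} \sum_k |d_k - d_k'|.
    \end{equation*}
    Together, these bounds give
    \begin{equation*}
        |u^p + tY - u'^p - tY'|^2 \leq |u^p - u'^p|^2 + \lambda^2 |u-u'|^2 + \lambda_1^2 \sum_k |d_k - d_k'|^2,
    \end{equation*}
    with $\lambda^2 = 4t^2p^2\eps^j = 64p^4\eps$ and $\lambda_1^2 = 8t^2\eps^{j-1} = 128p^2$.

    By the Sudakov--Fernique inequality, we may replace the process by $H(u) + \lambda \la \mathsf g,u \ra + \lambda_1 \sum_k \la \mathsf g_k,d_k \ra$. There are at most $e^{CN\eps L^2}$ choices for $d_k$, so $\E \max \la \mathsf g_k,d_k \ra \leq C \eps L$. By Lemma~\ref{l.field}, the expected maximum is at most $S_p + Cp^5 \eps L + o(1)$. We conclude by concentration.
\end{proof}

We also need a lower bound on the second derivative. For $u \in \mathcal U$, let
\begin{equation*}
    J(d,d') = \binom p2 W(u^{p-2} d d').
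\end{equation*}

\begin{lemma} \label{l.hessian}
    Let $\eta > 0$. With high probability, for every $u \in \mathcal U$ and all disjoint sets $E,E' \subseteq A(u)$ with at least $\eta N$ elements each,
    \begin{equation*}
        \max_{s \in \{-1,1\}^E, \, \tau \in \{-1,1\}^{E'}} J(s,\tau) \geq \frac{|E|^{1/2} |E'|}{3N^{3/2}}.
    \end{equation*}
\end{lemma}

\begin{proof}
    Fix $u$, $E$ and $E'$. The matrix entries $(J_{ii'})_{i \in E, i' \in E'}$ are independent centered Gaussian variables of variance $\frac{p(p-1)}{4} |u|^{2(p-2)} N^{-3} \geq \frac34 N^{-3}$. So $\sum_{i,i'} |J_{ii'}| \geq \frac12 |E| |E'| N^{-3/2}$, except with probability $e^{-c\eta^2 N^2}$. This allows a union bound over the $e^{O(N)}$ choices of $(u,E,E')$. For a uniformly random $s$, the inequalities of Khintchine and Cauchy--Schwarz give
    \begin{equation*}
        \E_s \sum_{i' \in E'} \Big| \sum_{i \in E} J_{ii'} s_i \Big| \geq \frac{1}{\sqrt{2|E|}} \sum_{i,i'} |J_{ii'}|. \qedhere
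    \end{equation*}
\end{proof}

\subsection{Strict local optimality}

The third step below adapts the stability argument used in physics to rule out an excess of weak local fields; see \cite{MW}.

\begin{proof}[Proof of Theorem~\ref{t.local}]
    We work on the intersection of the events given by \eqref{e.spectral}, by Proposition~\ref{p.psi} with $\eta = \eps^2$, by Lemma~\ref{l.derivatives}, and by Lemma~\ref{l.hessian} with $\eta = \eps^2$. It is enough to bound $W(x_1 \cdots x_p)$ from above, and we may assume that it is at least $S_p - \eps$.

    Let $A$ be the set of sites where $x_1,\dots,x_p$ do not all agree. We write $x_k = u + d_k$, where $u \in \mathcal U$ has zero set $A$ and $d_k \in \{-1,1\}^A$.

    \noindent \emph{Step 1.} We show that
    \begin{equation} \label{e.T2T3}
        T_2(u) \leq Cp^4 \eps^{3/2} L, \qquad T_3(u) \leq Cp^4 \eps^2 L.
    \end{equation}

    Expanding the product, and bounding the terms of order $j \geq 2$ by \eqref{e.spectral}, we get
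    \begin{equation*}
        S_p - \eps \leq W(x_1 \cdots x_p) \leq H(u) + pT_1(u) + Cp^3 \eps.
    \end{equation*}
    Lemma~\ref{l.derivatives} with $j = 1$ then gives $S_p - H(u) \leq \frac14 (S_p - H(u)) + Cp^5 \eps L$. So $S_p - H(u) \leq Cp^5 \eps L$, and \eqref{e.T2T3} follows from the same lemma.

    \noindent \emph{Step 2.} We write $W(x_1 \cdots x_p)$ as an average over pairs, up to a small error.

    For $d,d' \in [-1,1]^A$, let $\ell(d) = \frac p2 W(u^{p-1}d)$ and
    \begin{equation*}
        B(d,d') = H(u) + \ell(d) + \ell(d') + J(d,d').
    \end{equation*}
    Let $\overline B$ be the average of $B(d_k,d_l)$ over the $\binom p2$ pairs $k < l$. The terms of order at most $2$ in the expansion of $W(x_1 \cdots x_p)$ around $u$ add up to $\overline B$. Those in the expansion of $W(\Psi(u+d,u+d'))$ add up to $B(d,d')$, because $(\frac{d+d'}{2})^2 - (\frac{d-d'}{2})^2 = dd'$. In both cases, the remainder is at most $\sum_{j \geq 3} 2p^j T_j(u)$. We bound it using \eqref{e.T2T3} for $j = 3$ and \eqref{e.spectral} for $j \geq 4$. By Proposition~\ref{p.psi}, there is $\mathcal E \leq Cp^7 \eps^2 L$ such that
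    \begin{equation} \label{e.B}
        W(x_1 \cdots x_p) \leq \overline B + \mathcal E, \qquad B(d,d') \leq M := S_p + \mathcal E.
    \end{equation}
    The second bound holds for $d,d' \in \{-1,1\}^A$. It extends to $[-1,1]^A$ because $B$ is affine in each argument.

    We set $\theta = \binom p2 (M - \overline B) \geq 0$. Then $B(d_k,d_l) \geq M - \theta$ for all $k \neq l$.

    \noindent \emph{Step 3.} We bound $\theta$ from below.

    Two of the $d_k$ differ on at least $|A|/p$ sites. Since $p \geq 3$, we may relabel so that these are $d_2$ and $d_3$. Let $A'$ be the set where they differ, so that $|A'| \geq \eps N/(2p)$. Let $m = (d_2 + d_3)/2$, which vanishes on $A'$. We have $B(d_1,m) \geq M - \theta$, while $B(d_1, m \pm \tau) \leq M$ for every $\tau \in [-1,1]^{A'}$. Therefore
    \begin{equation} \label{e.small field}
        \forall \tau \in [-1,1]^{A'}, \qquad |\ell(\tau) + J(d_1,\tau)| \leq \theta.
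    \end{equation}

    Let $\kappa = p^2 T_2(u)$, which bounds $|J|$ on $[-1,1]^A \times [-1,1]^A$. By \eqref{e.small field}, the absolute values of the coefficients of the linear form $\ell + J(\cdot,m)$ have sum at most $\theta + 2\kappa$ over $A'$. Let $\delta = \eps^{1/4}$, and let $E \subseteq A'$ consist of the $\lfloor \delta |A'| \rfloor$ sites where these absolute values are smallest. Then
    \begin{equation} \label{e.cheap}
        \forall e \in [-1,1]^E, \qquad |\ell(e) + J(e,m)| \leq \delta(\theta + 2\kappa).
    \end{equation}

    Let $e$ be the restriction of $-d_1$ to a subset of $E$, and let $\tau \in \{-1,1\}^{A' \setminus E}$. Both $d_1 + e$ and $m + \tau$ belong to $[-1,1]^A$, so
    \begin{align*}
        M &\geq B(d_1 + e, m + \tau) \\
        &= B(d_1,m) + \big[ \ell(\tau) + J(d_1,\tau) \big] + \big[ \ell(e) + J(e,m) \big] + J(e,\tau).
    \end{align*}
    Using \eqref{e.small field} and \eqref{e.cheap}, for both $\tau$ and $-\tau$, we obtain $|J(e,\tau)| \leq 3\theta + 2\delta\kappa$. Every $s \in \{-1,1\}^E$ is the difference of two such vectors $e$. Lemma~\ref{l.hessian} therefore gives
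    \begin{equation*}
        6\theta + 4\delta\kappa \geq c \, \delta^{1/2} (\eps/p)^{3/2}.
    \end{equation*}
    By \eqref{e.T2T3}, it follows that $\theta \geq cp^{-3/2} \eps^{13/8} - Cp^6 \eps^{7/4} L$.

    \noindent \emph{Step 4.} Conclusion.

    From \eqref{e.B} and Step 3,
    \begin{equation*}
        W(x_1 \cdots x_p) \leq S_p + 2\mathcal E - \frac{\theta}{p^2} \leq S_p - cp^{-7/2} \eps^{13/8} + Cp^7 \eps^{7/4} L.
    \end{equation*}
    We have $p^{21/2} \eps^{1/8} L \leq Cp^{21/2} \eps^{1/9} \leq Cc_0^{1/9}$. If $c_0$ is small enough, the right-hand side above is thus at most $S_p - \eps^{7/4}$.
\end{proof}

\section{Tuples far from the diagonal} \label{s.global}

Theorem~\ref{t.local} covers a neighborhood of the diagonal whose size $\eps_p = c_0 p^{-100}$ is polynomial in $p$. Outside of it we use moment bounds, whose error is exponentially small in $p$. This is the only place where $p$ needs to be large.

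\subsection{The ground state energy for large order}

Estimates of the following type go back to \cite{T00}. We include a short proof.

\begin{lemma} \label{l.rem}
    For $p \geq 4$, we have $S_p \geq \sqrt{2 \log 2} - \sqrt2 \, e^{-p/6}$.
\end{lemma}

\begin{proof}
    Let $\mathcal N$ be the number of $x \in \Sigma_N$ with $H(x) \geq \sqrt{2 \log 2}$. We have $\E \mathcal N = e^{o(N)}$. The Gaussian tail bound for $H(x) + H(x')$ gives
    \begin{equation*}
        \frac1N \log \E \mathcal N^2 \leq \sup_{r \in [0,1]} \Big\{ \mathsf h \Big( \frac{1-r}{2} \Big) - \frac{1-r^p}{1+r^p} \log 2 \Big\} + o(1).
    \end{equation*}
    For $r \leq 1/2$, the expression in braces is at most $-r^2/2 + 2r^p \log 2 \leq 0$. For $r = 1-2s \geq 1/2$, it is at most $\mathsf h(s) - \tanh(ps) \log 2$. If $ps \geq 2$, this is negative, since $\mathsf h(1/4) < \tanh(2) \log 2$. If $ps \leq 2$, it is at most $s \log(e/s) - ps/3 \leq e^{-p/3}$.

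    By the second moment inequality, $\mathbb P(\mathcal N \geq 1) \geq \exp(-Ne^{-p/3} - o(N))$. Comparing with the concentration bound for $\max H$ gives the result.
\end{proof}

\subsection{The upper bound}

For $x \in \Sigma_N^p$, we set
\begin{equation*}
    \eps_{kl} = \frac{1 - |\la x_k,x_l \ra|}{2}, \qquad D(x) = \min_{l} \sum_{k=1}^p \eps_{kl}.
\end{equation*}
Aligning the signs of the $x_k$ with a minimizing $x_l$, we see that $\dis_\pm(x) \leq D(x)$.

\begin{lemma} \label{l.variance}
    For every $x \in \Sigma_N^p$, we have $|x_1 \cdots x_p|^2 \leq e^{-D(x)/2}$.
\end{lemma}

\begin{proof}
    Consider a matching of $\{1,\dots,p\}$ with $\lfloor p/2 \rfloor$ pairs. Symmetrizing only within each pair gives a tensor of larger norm, so
    \begin{equation*}
        |x_1 \cdots x_p|^2 \leq \prod_{\{k,l\}} \frac{1 + \la x_k,x_l \ra^2}{2} \leq \exp \Big( -\sum_{\{k,l\}} \eps_{kl} \Big).
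    \end{equation*}
    The average of the last sum over all matchings is at least $\lfloor p/2 \rfloor D(x)/(p-1) \geq D(x)/2$.
\end{proof}

\begin{proposition} \label{p.far}
    If $p$ is large enough, then with high probability, every $x \in \Sigma_N^p$ with $D(x) \geq \eps_p$ satisfies $|W(x_1 \cdots x_p)| \leq S_p - c\eps_p$.
\end{proposition}

\begin{proof}
    Up to permuting the $x_k$ and changing their signs, we may assume that the minimum in $D(x)$ is reached at $y = x_1$, and that $\la x_k,y \ra = 1 - 2\rho_k \geq 0$. We sort the tuples into classes according to $(\rho_1,\dots,\rho_p)$. The number of classes is polynomial in $N$, so by concentration we can treat them one at a time. On a given class, $D = \sum_k \rho_k$ is constant, and by concavity
    \begin{equation} \label{e.entropy}
        \sum_{k=1}^p \mathsf h(\rho_k) \leq D \log(ep/D).
    \end{equation}

    \noindent \emph{Step 1.} We treat the case $D \geq 8 \log \log p$.

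    By \eqref{e.entropy} and Lemma~\ref{l.variance}, the square of the expected maximum over the class is at most
    \begin{equation*}
        2e^{-D/2} \big( \log 2 + D \log(ep/D) \big) \leq Ce^{-D/4} \log p \leq C/\log p.
    \end{equation*}
    For large $p$ this is less than $1/4$, while $S_p \geq 1$ by Lemma~\ref{l.rem}.

    \noindent \emph{Step 2.} We show that, for fixed $y$, the expected maximum over $x_2,\dots,x_p$ is at most
    \begin{equation} \label{e.fixed y}
        CDe^{CD} \sqrt{\frac{\log(ep/D)}{p}}.
    \end{equation}

    Write $x_k = (1-2\rho_k) y + w_k$, where $w_k$ is orthogonal to $y$ and has a fixed norm $r_k \leq 2\sqrt{\rho_k}$. The vector $w_k$ ranges over a set of at most $e^{N\mathsf h(\rho_k)}$ points, whose width $\omega_k$ is at most $r_k \sqrt{2\mathsf h(\rho_k)}$. By the Cauchy--Schwarz inequality and \eqref{e.entropy},
    \begin{equation*}
        \sum_k r_k \leq 2\sqrt{pD}, \qquad \sum_k \omega_k \leq CD\sqrt{\log(ep/D)}.
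    \end{equation*}

    We expand $W(x_1 \cdots x_p)$ as a combination of the terms $W(y^{p-|S|} \prod_{k \in S} w_k)$, for $S \subseteq \{1,\dots,p\}$, with fixed coefficients in $[0,1]$. The term with $S = \emptyset$ does not depend on $(w_k)$ and has mean zero. A term with $|S| = j \geq 1$ has the law of $\binom pj^{-1/2} W_j(\prod_{k \in S} w_k)$ as a process. By Lemma~\ref{l.chevet} and $\binom pj \geq (p/j)^j$, the expected maximum is at most
    \begin{equation*}
        \sum_{j=1}^p \binom pj^{-1/2} \Big( \sum_k \omega_k \Big) \frac{(\sum_k r_k)^{j-1}}{(j-1)!} \leq \frac{\sum_k \omega_k}{\sqrt p} \sum_{j \geq 1} \frac{j^{j/2} (2\sqrt D)^{j-1}}{(j-1)!}.
    \end{equation*}
    We have $j^{j/2} \leq C^j \sqrt{(j-1)!}$, and $\sum_{n \geq 0} a^n/\sqrt{n!} \leq \sqrt2 e^{a^2}$ for $a \geq 0$. So the last series is at most $Ce^{CD}$, which proves \eqref{e.fixed y}.

    \noindent \emph{Step 3.} We treat the case $\eps_p \leq D \leq 8 \log \log p$.

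    In this range, \eqref{e.fixed y} is at most $\min(D,1) (\log p)^C p^{-1/2}$ for large $p$. We apply the concentration bound at fixed $y$, with the variance given by Lemma~\ref{l.variance}, and we take a union bound over the $2^N$ choices of $y$. Outside an event of exponentially small probability, the maximum over the class exceeds
    \begin{equation*}
        e^{-D/4} \sqrt{2 \log 2} + \min(D,1) (\log p)^C p^{-1/2}
    \end{equation*}
    by at most an arbitrarily small constant. By Lemma~\ref{l.rem}, for large $p$ this quantity is at most $S_p + \sqrt2 e^{-p/6} - c \min(D,1)$. Since $D \geq c_0 p^{-100}$, the result follows.
\end{proof}

\subsection{Identification of the maximum}

\begin{proof}[Proof of Theorem~\ref{t.main}]
    Let $p$ be large enough for Proposition~\ref{p.far} to hold, and let $\delta > 0$. Consider a tuple $x$ with $\dis_\pm(x) \geq \delta$. If $D(x) \geq \eps_p$, Proposition~\ref{p.far} applies. Otherwise, after a change of signs, we have $\delta \leq \dis(x) \leq \eps_p$. This range is covered by Theorem~\ref{t.local}, applied with finitely many values $\eps = 2^{-n}\eps_p$. This proves the second assertion of the theorem.

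    If $\dis_\pm(x) < \delta$, then after a change of signs $|x_k - x_1| \leq 2\sqrt\delta$ for every $k$. By \eqref{e.spectral},
    \begin{equation*}
        |W(x_1 \cdots x_p)| \leq \max_{\Sigma_N} |H| + 4p^2 \sqrt\delta.
    \end{equation*}
    Since $\max_{\Sigma_N} |H| \to S_p$ in probability and $\delta$ is arbitrary, we obtain the upper bound in \eqref{e.main}. The lower bound follows by taking $x_1 = \dots = x_p$.
\end{proof}

\end{document}
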